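# A Short Convergence Proof for Complex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex Stochastic Gradient Descent (SGD) minimizes a real-valued loss of complex parameters by following sampled Wirtinger gradients. Alpay and Battaglia established its convergence for convex and strongly convex objectives by adapting the standard real argument, which passes through a cocoercivity lemma and a variance transfer inequality. We give a proof that needs neither. The gradient step is moved from the iterate to the minimizer, and the convexity and smoothness hypotheses are each applied once at the shifted minimizer. One four-line computation then yields both guarantees, with better constants and for all step sizes below $1/L$. We also include the stationarity guarantee, and we show that their directional bias estimate is an exact identity.

## 1. Introduction

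Stochastic Gradient Descent minimizes an average of losses while differentiating only one of them at each step. In problems such as kernel regression over a complex Hilbert space, the parameters are complex and the Wirtinger gradient supplies the direction of the step. The main results of Alpay and Battaglia [1, Theorems 4–6] are convergence guarantees for this method that require no analyticity.

The difficulty is the same over $\mathbb C$ as over $\mathbb R$. Expanding the squared distance to a minimizer $z_*$ after a step $z\mapsto z-\eta g$ produces the positive term $\eta^2\|g\|^2$, where $g$ is the sampled gradient at $z$. The desired bounds, however, may involve sampled gradients only at $z_*$. The proofs in [1]–[4] bridge this gap with a preliminary lemma that compares gradients at two points.

We instead use the identity
$$
(z-\eta g)-z_*=z-(z_*+\eta g).
$$
When convexity is applied between $z$ and $z_*+\eta g$, the term $\eta^2\|g\|^2$ appears with a *negative* sign, so it no longer needs an upper bound. It also pays for the return from $z_*+\eta g$ to $z_*$.

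## 2. Notation

For $z,w\in\mathbb C^n$, let $\langle z,w\rangle=\sum_j z_j\overline{w_j}$ and $\langle z,w\rangle_{\mathbb R}=\operatorname{Re}\langle z,w\rangle$. Then
$$
\|z+w\|^2=\|z\|^2+2\langle z,w\rangle_{\mathbb R}+\|w\|^2 .
$$
The adjoint of a matrix $A$ is $A^*$. For $f:\mathbb C^n\to\mathbb R$ and $z_j=x_j+iy_j$, the complex gradient is
$$
\nabla f=2\nabla_{\bar z}f=\big(\partial_{x_j}f+i\,\partial_{y_j}f\big)_{j=1}^n .
$$
A real-valued holomorphic function is constant, so the separate convention for analytic $f$ in [1] agrees with this one.

## 3. Background

### 3.1. The Classical Argument

SGD bounds that depend only on the noise at the minimizer were developed in [5]–[7]. The proofs in [1] follow the streamlined account of Garrigos and Gower [2, Theorems 5.3 and 5.8], which has three stages.

First, one proves the cocoercivity inequality
$$
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle_{\mathbb R}. \tag{1}
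$$
This is done by comparing a lower and an upper bound for $f$ at an auxiliary point, and then optimizing over that point [2, Lemma 2.29].

Second, (1) is combined with unbiasedness, stationarity of $z_*$, and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. For $F=\mathbb Ef(\cdot\,;\omega)$, this gives the variance transfer inequality
$$
\mathbb E\|\nabla f(z;\omega)\|^2\le4L\big(F(z)-F(z_*)\big)+2\,\mathbb E\|\nabla f(z_*;\omega)\|^2. \tag{2}
$$

Third, one expands the squared distance, applies convexity or strong convexity of $F$, and absorbs the first term of (2) by restricting the step size.

### 3.2. Recent Refinements

Cortild, Ketels, Peypouquet and Garrigos [3, Theorem 4.1] obtain the noise factor $1/(1-L\eta)$ for constant steps $\eta<1/L$. Their dependence on the initial error is optimal, and slightly better than ours. Their proof inserts the expectation of (1) into a parametrized Lyapunov analysis.

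Gao, He and Udell [4] apply (1) to each individual loss in order to bound regret by the gradients at the comparator. Their approach avoids (2). Followed by an expansion of the squared distance and Young's inequality, it gives another derivation of Lemma 1 below. That derivation is about as long as our entire proof of the lemma, and it requires the proof of (1) in addition.

In the deterministic setting, Goujaud, Taylor and Dieuleveut [8, Theorems 2.1 and 2.6] prove the noiseless counterpart of Lemma 1 with $\eta=1/L$. They assume a quadratic upper bound only at the minimizers, and they establish a version of (1) for that class.

## 4. Contributions

Our contribution is the proof of Theorems 1 and 2 in Section 5, which contain [1, Theorems 4 and 5]. Both follow from a single deterministic inequality, Lemma 1. Its proof uses convexity once, smoothness once, and the nonnegativity of one square.

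Comparing two bounds for $f$ at a third point is the classical device behind (1). What is new, to our knowledge, is to read that point off from the update rule. The comparison then gives the SGD recursion directly, and (1), (2) and the absorption step all disappear. In view of Section 3.2, we do not claim the improved constants as new.

Theorem 3 is [1, Theorem 6]. Its usual proof, due to Ghadimi and Lan [9], is already only a few lines long, and we include it for completeness. Section 6 removes the error term from the directional bias result of [1], and Section 7 treats kernel regression. The proofs are in Appendices A and B and use no result from the cited papers.

## 5. Complex SGD

### 5.1. Problem Setup

Let $F(z)=\mathbb E_{\omega\sim\mathcal D}f(z;\omega)$ for $z\in\mathbb C^n$. Here $f$ is real-valued, $f$ and $\nabla f$ are jointly measurable, and $f(z;\cdot)$ is integrable for each $z$. Given a deterministic starting point $z^{(0)}$ and deterministic step sizes $\eta_t>0$, the iterates are
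$$
z^{(t+1)}=z^{(t)}-\eta_t\nabla f(z^{(t)};\omega_t), \tag{3}
$$
where the $\omega_t$ are independent with law $\mathcal D$.

We keep the assumptions of [1] and their numbering. Each relation is required for all $z,w\in\mathbb C^n$. As in the proofs of [1], Assumptions 5 and 6 are understood to hold outside a single null set of $\omega$.

**Assumption 1** (Unbiased gradients). $\mathbb E\,\nabla f(z;\omega)=\nabla F(z)$.

**Assumption 2** (Variance bound). $\mathbb E\|\nabla f(z;\omega)-\nabla F(z)\|^2\le\sigma^2$.

**Assumption 3** (Lower bound). $F_\star:=\inf F>-\infty$.

**Assumption 4** (Stationarity). $\nabla F$ vanishes at every minimizer of $F$.

**Assumption 5** (Smoothness). For a constant $L>0$,
$$f(w;\omega)\le f(z;\omega)+\langle\nabla f(z;\omega),w-z\rangle_{\mathbb R}+\tfrac L2\|w-z\|^2 .$$

**Assumption 6** (Convexity).
$$f(w;\omega)\ge f(z;\omega)+\langle\nabla f(z;\omega),w-z\rangle_{\mathbb R}.$$

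**Assumption 7** (Strong convexity). For a constant $\mu>0$,
$$F(w)\ge F(z)+\langle\nabla F(z),w-z\rangle_{\mathbb R}+\tfrac\mu2\|w-z\|^2 .$$

Under Assumption 1, taking expectations in Assumption 5 gives
$$
F(w)\le F(z)+\langle\nabla F(z),w-z\rangle_{\mathbb R}+\tfrac L2\|w-z\|^2. \tag{4}
$$
Consequently $\mu\le L$ whenever Assumption 7 also holds.

### 5.2. Complex SGD Results

In the first two theorems, $z_*$ is a minimizer of $F$ for which
$$\sigma_*:=\mathbb E\|\nabla f(z_*;\omega)\|^2<\infty .$$
Finiteness is automatic under Assumptions 2 and 4. We begin with the weighted average of the iterates.

**Theorem 1** (Convergence of the averaged iterates). *Suppose Assumptions 5 and 6 hold, $T\ge1$, and $0<\eta_t<1/L$ for $t<T$. Put $S_T=\sum_{t<T}\eta_t$ and $\hat z_T=S_T^{-1}\sum_{t<T}\eta_tz^{(t)}$. Then*
$$
\mathbb E\big[F(\hat z_T)-F(z_*)\big]\le\frac{\|z^{(0)}-z_*\|^2}{2S_T}+\frac{\sigma_*}{2S_T}\sum_{t<T}\frac{\eta_t^2}{1-L\eta_t}. \tag{5}
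$$
*In particular, if $\eta_t\le\frac1{2L}$ for $t<T$, then*
$$
\mathbb E\big[F(\hat z_T)-F(z_*)\big]\le\frac12\left(\frac{\|z^{(0)}-z_*\|^2}{S_T}+\frac{2\sigma_*\sum_{t<T}\eta_t^2}{S_T}\right). \tag{6}
$$

Theorem 4 of [1] is (6) without the factor $\frac12$, under the stronger restriction $\eta_t<\frac1{4L}$. With strong convexity, the iterates themselves approach $z_*$ geometrically, up to a noise term.

**Theorem 2** (Geometric convergence). *Suppose Assumptions 1 and 4–7 hold and $0<c\le\eta_t\le\eta<1/L$ for all $t$. Then for every $T\ge0$,*
$$
\mathbb E\|z^{(T)}-z_*\|^2\le(1-c\mu)^T\|z^{(0)}-z_*\|^2+\frac{\eta\,\sigma_*}{\mu(1-L\eta)}. \tag{7}
$$

This contains both bounds of [1, Theorem 5]:

- If $c\le\eta_t<\frac1{2L}$, take $\eta=\frac1{2L}$. The last term of (7) becomes $\frac{\sigma_*}{L\mu}$, which is at most $\frac{\sigma_*}{2L^2c\mu}$ because $2Lc<1$.
- If $\eta_t=\eta<\frac1{2L}$ for all $t$, take $c=\eta$. The last term is then at most $\frac{2\sigma_*\eta}{\mu}$.

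The third guarantee requires neither convexity nor a minimizer.

**Theorem 3** (Convergence to stationarity). *Suppose Assumptions 1–3 and 5 hold and $0<\eta_t\le1/L$ for all $t$. Then for every $T\ge1$,*
$$
S_T\min_{t<T}\mathbb E\|\nabla F(z^{(t)})\|^2\le\sum_{t<T}\eta_t\,\mathbb E\|\nabla F(z^{(t)})\|^2\le2\big(F(z^{(0)})-F_\star\big)+L\sigma^2\sum_{t<T}\eta_t^2 .
$$
*For $\eta_t=\frac1{L\sqrt T}$, the minimum is therefore at most $\big(2L(F(z^{(0)})-F_\star)+\sigma^2\big)/\sqrt T$.*

## 6. Directional Bias

Steinerberger [10] showed that, for consistent systems, the mean error of the randomized Kaczmarz method decays most slowly along the smallest singular directions. Corollary 1 of [1] extends this to complex SGD, with an additive error $\|Az_*-b\|$ for inconsistent systems. The normal equations show that no such error occurs.

Let $A\in\mathbb C^{m\times n}$ have rows $a_1,\dots,a_m$, and let $b\in\mathbb C^m$. Run (3) with a constant step $\eta$ and the components
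$$
f_j(z)=\tfrac\kappa2|a_jz-b_j|^2,\qquad\nabla f_j(z)=\kappa(a_jz-b_j)a_j^*, \tag{8}
$$
where $j$ is uniform on $\{1,\dots,m\}$ and $\kappa>0$. The normalization $\kappa=m$ gives $F(z)=\frac12\|Az-b\|^2$. The formula in [1, Corollary 1] corresponds to $\kappa=n$.

**Proposition 4** (Exact directional bias). *Let $z_*$ minimize $\|Az-b\|$, and let $v_k$ be a right singular vector of $A$ with singular value $s_k$. Whether or not $Az=b$ is consistent, for every $t\ge0$,*
$$
\mathbb E\langle z^{(t)}-z_*,v_k\rangle=\Big(1-\frac{\eta\kappa s_k^2}{m}\Big)^{t}\langle z^{(0)}-z_*,v_k\rangle .
$$

## 7. Application to Kernel Regression

The Fock space and Hardy space examples in [1] lead to systems $(K+\lambda I)z=b$, where $K$ is an $n\times n$ positive semidefinite Gram matrix and $\lambda>0$. Take $A=K+\lambda I$ and $\kappa=m=n$ in (8). Expanding the square gives
$$
f_j(w)-f_j(z)-\langle\nabla f_j(z),w-z\rangle_{\mathbb R}=\tfrac n2|a_j(w-z)|^2 .
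$$
Hence Assumptions 5 and 6 hold with $L=n\max_j\|a_j\|^2$. The average of the right side over $j$ is $\frac12\|A(w-z)\|^2$, so Assumption 7 holds with $\mu=\lambda^2$.

Assumption 1 holds by linearity. Every $\nabla f_j$ vanishes at $z_*=A^{-1}b$, which gives Assumption 4 and $\sigma_*=0$. By Theorem 2, every constant step $0<\eta<1/L$ therefore satisfies
$$
\mathbb E\|z^{(T)}-z_*\|^2\le(1-\eta\lambda^2)^T\|z^{(0)}-z_*\|^2 .
$$

## Appendix A. SGD Proofs

### A.1. Convergence of the Averaged Iterates

**Lemma 1.** *Let $f:\mathbb C^n\to\mathbb R$ satisfy the inequalities of Assumptions 5 and 6, and let $0<\eta<1/L$. For all $z,u\in\mathbb C^n$,*
$$
\|z-\eta\nabla f(z)-u\|^2+2\eta\big(f(z)-f(u)\big)\le\|z-u\|^2+\frac{\eta^2}{1-L\eta}\|\nabla f(u)\|^2 .
$$

*Proof.* Put $g=\nabla f(z)$, $h=\nabla f(u)$ and $w=u+\eta g$, so that $z-\eta g-u=z-w$. Expanding $\|z-u\|^2=\|(z-w)+\eta g\|^2$ gives
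$$
\begin{aligned}
\|z-w\|^2-\|z-u\|^2
&=2\eta\langle g,w-z\rangle_{\mathbb R}-\eta^2\|g\|^2\\
&\le2\eta\big(f(w)-f(z)\big)-\eta^2\|g\|^2\\
&\le2\eta\big(f(u)-f(z)\big)+\eta^2\big(2\langle h,g\rangle_{\mathbb R}-(1-L\eta)\|g\|^2\big)\\
&\le2\eta\big(f(u)-f(z)\big)+\frac{\eta^2}{1-L\eta}\|h\|^2 .
\end{aligned}
$$
The three inequalities are, in order, Assumption 6 based at $z$, Assumption 5 based at $u$, and $\|h-(1-L\eta)g\|^2\ge0$. $\square$

*Remark.* The factor $1/(1-L\eta)$ in the lemma cannot be reduced. All three inequalities are equalities when $f=\frac L2\|\cdot\|^2$ and $u=(1-L\eta)z$.

Write $r_t=\mathbb E\|z^{(t)}-z_*\|^2$ and $\delta_t=\mathbb E[F(z^{(t)})-F_\star]$. Apply Lemma 1 to $f(\cdot\,;\omega_t)$ with $z=z^{(t)}$ and $u=z_*$. Integrating first over $\omega_t$, which is independent of $z^{(t)}$, and then over $z^{(t)}$, we obtain
$$
r_{t+1}+2\eta_t\delta_t\le r_t+\frac{\eta_t^2\sigma_*}{1-L\eta_t}. \tag{9}
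$$
The second integration involves only nonnegative terms, and (9) shows inductively that they are finite.

*Proof of Theorem 1.* By Assumption 6, almost every $f(\cdot\,;\omega)$ is convex, and hence so is $F$. Jensen's inequality and the sum of (9) over $t<T$ give
$$
2S_T\,\mathbb E\big[F(\hat z_T)-F(z_*)\big]\le\sum_{t<T}2\eta_t\delta_t\le r_0+\sigma_*\sum_{t<T}\frac{\eta_t^2}{1-L\eta_t}.
$$
This is (5), and (6) follows when $1-L\eta_t\ge\frac12$. $\square$

### A.2. Convergence in the Strongly Convex Case

*Proof of Theorem 2.* Assumptions 4 and 7 give $2\delta_t\ge\mu r_t$. Let $R=\frac{\eta\sigma_*}{\mu(1-L\eta)}$. Since $\eta_t\le\eta$, the last term of (9) is at most $\mu\eta_tR$, so
$$
r_{t+1}-R\le(1-\mu\eta_t)(r_t-R).
$$
Because $\mu\le L$, we have $0<1-\mu\eta_t\le1-c\mu$. Hence
$$
r_T-R\le(r_0-R)\prod_{t<T}(1-\mu\eta_t)\le(1-c\mu)^Tr_0 . \qquad\square
$$

### A.3. Convergence to Stationarity

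*Proof of Theorem 3, following [9].* Fix $z$ and let $g=\nabla f(z;\omega)$. Assumptions 1 and 2 give $\mathbb Eg=\nabla F(z)$ and $\mathbb E\|g\|^2\le\|\nabla F(z)\|^2+\sigma^2$. By (4),
$$
\mathbb EF(z-\eta_tg)\le F(z)-\eta_t\|\nabla F(z)\|^2+\tfrac{L\eta_t^2}2\big(\|\nabla F(z)\|^2+\sigma^2\big).
$$
Using $L\eta_t\le1$ and integrating over $z=z^{(t)}$, we obtain
$$
2\delta_{t+1}+\eta_t\,\mathbb E\|\nabla F(z^{(t)})\|^2\le2\delta_t+L\sigma^2\eta_t^2 .
$$
Summing over $t<T$ and discarding $2\delta_T\ge0$ proves the second inequality of the theorem. The first holds because a minimum is at most a weighted mean. For $\eta_t=\frac1{L\sqrt T}$, substitute $S_T=\sqrt T/L$ and $\sum_{t<T}\eta_t^2=1/L^2$. $\square$

## Appendix B. Directional Bias Proof

We use the linear recursion for the mean iterate, a standard tool for randomized linear solvers (see, for example, [11]).

*Proof of Proposition 4.* The normal equations read $A^*b=A^*Az_*$. The average over $j$ of the gradients in (8) is therefore
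$$
\tfrac\kappa mA^*(Az-b)=\tfrac\kappa mA^*A(z-z_*).
$$
It follows that
$$
\mathbb E\big[z^{(t+1)}-z_*\big]=\Big(I-\frac{\eta\kappa}mA^*A\Big)\mathbb E\big[z^{(t)}-z_*\big].
$$
The matrix $A^*A$ is Hermitian and $A^*Av_k=s_k^2v_k$. Taking the inner product with $v_k$ and iterating proves the claim. $\square$

## References

[1] N. Alpay and E. Battaglia, "Complex stochastic gradient descent and directional bias in reproducing kernel Hilbert spaces," arXiv:2604.23017, 2026.

[2] G. Garrigos and R. M. Gower, "Handbook of convergence theorems for (stochastic) gradient methods," arXiv:2301.11235, version of March 2024.

[3] D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos, "Bias-optimal bounds for stochastic gradient descent," arXiv:2505.17965, version of November 2026.

[4] W. Gao, C. He, and M. Udell, "Small gradient norm regret for online convex optimization," arXiv:2601.13519, 2026.

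[5] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[6] D. Needell, N. Srebro, and R. Ward, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," *Math. Program.*, vol. 155, pp. 549–573, 2016.

[7] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik, "SGD: General analysis and improved rates," in *Proc. 36th International Conference on Machine Learning*, 2019.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033, 2022.

[9] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.

[10] S. Steinerberger, "Randomized Kaczmarz converges along small singular vectors," *SIAM J. Matrix Anal. Appl.*, vol. 42, no. 2, pp. 608–615, 2021.

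[11] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, pp. 1660–1690, 2015.
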